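\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[linktocpage]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}
\newcommand{\dbar}{\bar{\partial}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bG}{\boldsymbol{G}}
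\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}

\title{An elementary proof that Haar random codes\\ approximately attain the quantum Hamming bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ma, Tan, and Wright~\cite{MTW25} showed that a Haar random $K$-dimensional code in $\C^N$ approximately corrects a fixed set of $m$ trace-orthogonal unitary errors, with high probability, when $mK \ll N$ and $m(\log N)^3 \ll N$.
Their proof invokes matrix concentration inequalities built on free probability.
We give a short, self-contained proof whose random matrix part needs only Gaussian integration by parts, Cauchy--Schwarz, and Markov's inequality.
It recovers their theorem in full, with explicit constants.
If a failure probability of $1/N$ is acceptable, it also replaces $(\log N)^3$ by $\log N$.
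\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that a $K$-dimensional quantum code in $\C^N$ is moved by $m$ unitary errors to $m$ mutually orthogonal subspaces.
Then the errors can be identified and undone, and counting dimensions gives $Km \leq N$.
This inequality is the \emph{quantum Hamming bound}.
For many parameters, exact codes cannot come close to it.
However, tolerating a small recovery error can lead to better codes~\cite{LNCY97}, and the gain can be large~\cite{CGS05,BGG24}.
Ma, Tan, and Wright~\cite{MTW25} showed that in this approximate setting a Haar random code of dimension $K \geq (\log N)^3$ works as soon as $Km \ll N$.

Their theorem comes down to a statement about one random matrix.
If $\bV$ is a Haar random $N \times K$ isometry and $E_1, \ldots, E_m$ are trace-orthogonal unitaries, then all singular values of the block matrix $[\,E_1\bV \;\cdots\; E_m \bV\,]$ should be close to~$1$.
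As they explain, the usual matrix concentration tools prove this only for $Km \ll N/\mathrm{polylog}(N)$.
To remove the logarithms, they replace $\bV$ by a Gaussian matrix $\bG$ and apply the theory of Bandeira, Boedihardjo, and van Handel~\cite{BBV23}, which compares a Gaussian matrix with a model from free probability.

We prove the theorem from scratch in about two pages.
Checking a \emph{fixed} input vector is easy, because $\E[\bG^\dagger F \bG] = \tr(F) \cdot I$ for every matrix $F$.
The difficulty is that the worst input depends on $\bG$.
By the moment method, it is enough to handle inputs which are polynomials in $\bG$ of some moderate degree~$p$.
On such inputs, integration by parts splits multiplication by $\bG$ into two operators, $G_+$ and $G_-$.
The first still satisfies the identity above, up to an error of $p\norm{F}$.
The second has norm at most $\sqrt{K+p}$, which is small next to the scale $\sqrt{N}$ of $\bG$.
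Both facts come from one calculation, applied once to $\bG$ and once to $\bG^\dagger$.
No logarithm is lost in the main term because $p$ is added to $K$ rather than multiplied by it.

Letting a Gaussian matrix act on low-degree polynomials and splitting it in two is a known method, developed by Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti, and Wang~\cite{BKNPW26} to bound operator norms.
Our contribution is to observe that, for this problem, the split in \emph{complex} coordinates is lopsided: one part is a nearly perfect code and the other is a perturbation.
The triangle inequality then controls the largest and smallest singular values together.

\subsection{Approximate codes and nondegeneracy}

We use the definitions of~\cite{MTW25}.

\begin{definition}[Codes and disturbance]
A \emph{code} is an isometry $V : \C^K \to \C^N$, with encoding channel $\Enc(\rho) = V\rho V^\dagger$.
It \emph{corrects} a set $\mathcal{E}$ of $N \times N$ matrices \emph{with disturbance $\delta$} if a single channel $\Dec$ satisfies
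\begin{equation*}
    \tfrac12 \norm{\Dec \circ \calN \circ \Enc - \mathcal{I}}_\diamond \leq \delta
\end{equation*}
for all channels $\calN$ with Kraus operators in $\mathcal{E}$. Here $\mathcal{I}$ is the identity channel.
A \emph{Haar random code} $\bV$ consists of the first $K$ columns of a Haar random $N \times N$ unitary.
\end{definition}

\begin{definition}[Unitary error sets]
A \emph{unitary error set} on $\C^N$ is a collection of $N \times N$ unitaries $E_1, \ldots, E_m$ with $\tr(E_i^\dagger E_{i'}) = 0$ whenever $i \neq i'$.
\end{definition}

\begin{definition}[Approximate nondegeneracy]
A matrix with at least as many rows as columns is a \emph{$\delta$-approximate isometry} if its singular values all lie in $[1-\delta, 1+\delta]$.
We call $V$ a \emph{$\delta$-approximate nondegenerate code} for the unitary error set $\{E_1, \ldots, E_m\}$ if
\begin{equation}\label{eq:Y}
    Y \coloneqq \sum_{i=1}^m E_i V \otimes \bra{i} \;:\; \C^K \otimes \C^m \to \C^N
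\end{equation}
is a $\delta$-approximate isometry.
\end{definition}

\subsection{Our contributions}

\subsubsection{Main result}

We prove the following form of the theorem, in which a parameter $t$ sets the failure probability.

\begin{theorem}[Haar random codes near the Hamming bound]\label{thm:main}
Fix a unitary error set $\{E_1, \ldots, E_m\}$ on $\C^N$, a positive integer $K$, and a real number $t \geq 1$ such that
\begin{equation*}
    \delta \coloneqq 3 \cdot \left( \sqrt{\frac{Km}{N}} + 6 \cdot \sqrt{\frac{tm}{N}} \right) < 1.
\end{equation*}
Then, except with probability at most $Km \cdot 4^{-t}$, a Haar random code $\bV : \C^K \to \C^N$ is a $\delta$-approximate nondegenerate code for $\{E_1, \ldots, E_m\}$ and corrects $\Span\{E_1, \ldots, E_m\}$ with disturbance $\delta$.
\end{theorem}

\subsubsection{Consequences}

One choice of $t$ gives the main theorem of Ma, Tan, and Wright, with $6$ as its universal constant.
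The logarithm may be taken to base $2$ or base $e$.

\begin{corollary}[{\cite[Theorem 1.11]{MTW25}}]\label{cor:mtw}
Fix a unitary error set $\{E_1, \ldots, E_m\}$ on $\C^N$ and a positive integer $K$ such that
\begin{equation*}
    \delta \coloneqq 3 \cdot \left( \sqrt{\frac{Km}{N}} + 6 \cdot \sqrt{\frac{m (\log N)^3}{N}} \right) < 1.
\end{equation*}
Then both conclusions of Theorem~\ref{thm:main} hold with probability at least $1 - 2/N^{(\log N)^2}$.
\end{corollary}

\begin{proof}
Let $b \in \{2, e\}$ be the base and take $t = (\log N)^3$.
Since $\delta < 1$, we have $N > 9$, so $\log N \geq 2$.
Hence $t \geq 1$ and $Km \leq N \leq b^{t/4}$.
As $b^{5/4} \leq 4$, the failure probability is at most $b^{t/4} \cdot 4^{-t} \leq b^{-t} = 1/N^{(\log N)^2}$.
\end{proof}

Taking $t = \log_2 N$ instead gives $\delta = O(\sqrt{(K + \log N)m/N})$ with failure probability at most $1/N$, provided that this $\delta$ is less than $1$.
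Thus the side condition $m \ll N/(\log N)^3$ can be relaxed to $m \ll N/\log N$.
The authors of~\cite{MTW25} ask whether their side condition is necessary.
For nondegeneracy, the one remaining logarithm is, as the next example shows.
We make no such claim about the disturbance.

\begin{example}[Diagonal errors]
Let $K = 1$ and $m = \lceil 5N/\ln N \rceil$ with $N \to \infty$, so that $Km/N \to 0$.
Let $E_1, \ldots, E_m$ be distinct powers of the diagonal matrix with entries $1, \omega, \ldots, \omega^{N-1}$, where $\omega$ is a primitive $N$-th root of unity.
Row $a$ of the matrix $\bY$ in~\eqref{eq:Y} has squared length $m |\bV_{a1}|^2$.
The numbers $|\bV_{a1}|^2$ are distributed as $N$ independent standard exponential variables divided by their sum, so the largest is $(1+o(1)) (\ln N)/N$ with high probability.
Therefore $\norm{\bY} > 2$ with high probability, which rules out $\delta$-approximate nondegeneracy for every $\delta < 1$.
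\end{example}

\subsection{Related work}

\paragraph{The original proof.}
The only earlier proof of the theorem that we know of is the one in~\cite{MTW25}.
It has three steps: a decoder for approximate nondegenerate codes, a reduction from Haar random isometries to Gaussian matrices, and a singular value estimate for the Gaussian matrix.
The first two are short. We keep them, and prove them again in condensed form.
The difficulty lies in the third, which rests on \cite[Corollary 2.2, Lemma 2.5, Theorem 3.14, and Lemma 3.15]{BBV23}.
This is the step we replace.
Our argument has no free model, no interpolation, and no appeal to concentration of measure.

The new argument also repairs a quantitative slip.
Write $x = m(\log N)^3/N$.
In Section~3.2 of the October 2025 version of~\cite{MTW25}, the concentration inequality produces an error term of order $x^{1/4} + x^{1/2}$.
This is then bounded by $2x^{1/2}$, which is valid only for $x \geq 1$.
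As written, that proof therefore gives the theorem with $x^{1/4}$ in place of $x^{1/2}$.
Its qualitative conclusion is unaffected, and Corollary~\ref{cor:mtw} confirms the bound as it was stated.

\paragraph{Creation and annihilation operators.}
Writing a Gaussian variable as a creation operator plus an annihilation operator is classical~\cite{Seg56}, and so is everything in Section~\ref{sec:polys}.
In free probability, the same splitting with operator coefficients was used by Haagerup and Pisier~\cite{HP93}.
Haagerup and Thorbj{\o}rnsen~\cite{HT99} proved two-sided spectral bounds for complex Gaussian matrices with operator coefficients, by a combinatorial expansion of moments.

The work closest to ours in technique is~\cite{BKNPW26}, which also surveys other recent uses of these operators.
It splits a self-adjoint Gaussian series into creation and annihilation parts, applies the commutation relations, bounds the remainder by the number operator, and restricts to low degree to estimate trace moments.
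Our proof follows that pattern, though it uses none of their results.
Their main inequalities for random matrices (Theorems 1.5 and 1.6) are upper bounds on an expected operator norm, whereas decoding also needs a lower bound on the smallest singular value.
In their splitting the two parts are adjoints of each other. In ours, one part is close to an isometry and the other is small, and this supplies the lower bound.

\subsection{Notation}

Random matrices and their entries are set in boldface, and $[n] = \{1, \ldots, n\}$.
The symbol $\norm{\cdot}$ denotes the Euclidean norm of a vector or the operator norm of a matrix.
For random vectors $f$ and $h$ we write
\begin{equation*}
    \ip{f}{h} = \E[f^\dagger h] \qquad \text{and} \qquad \norm{f}_2 = \ip{f}{f}^{1/2},
\end{equation*}
so these two symbols always include an expectation.
A \emph{standard complex Gaussian} has density $e^{-|z|^2}/\pi$.
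From now on, $\{E_1, \ldots, E_m\}$ is a fixed unitary error set on $\C^N$.

\section{Approximate nondegeneracy suffices for decoding}

We begin with the deterministic part of Theorem~\ref{thm:main}.
Both the statement and the decoder are due to Ma, Tan, and Wright.

\begin{lemma}[{\cite[Theorem 1.10]{MTW25}}]\label{lem:decode}
If $V$ is a $\delta$-approximate nondegenerate code for $\{E_1, \ldots, E_m\}$ and $\delta < 1$, then $V$ corrects $\Span\{E_1, \ldots, E_m\}$ with disturbance $\delta$.
\end{lemma}

\begin{proof}
Let $Y$ be as in~\eqref{eq:Y}.
The isometry $W = Y(Y^\dagger Y)^{-1/2}$ satisfies $\norm{Y - W} = \norm{(Y^\dagger Y)^{1/2} - I} \leq \delta$.
Define the channel
\begin{equation*}
    \Dec(\rho) = \tr_{\C^m}(W^\dagger \rho W) + \tr\big((I - WW^\dagger)\rho\big) \cdot I_K/K.
\end{equation*}
Let $\calN$ have Kraus operators $A_r = \sum_i c_{r,i} E_i$.
Taking the trace of $\sum_r A_r^\dagger A_r = I$ shows that $\ket{c} = \sum_{r,i} c_{r,i} \ket{i}\ket{r}$ is a unit vector.
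For a pure state $\ket{\phi}$ of the message and a reference system, compare the unit vectors
\begin{equation*}
    \sum_r A_r V \ket{\phi} \ket{r} = Y \ket{\phi}\ket{c} \qquad \text{and} \qquad W \ket{\phi}\ket{c},
\end{equation*}
where $Y$ and $W$ act on the message and the $\ket{i}$ register.
Their Euclidean distance is at most $\delta$, and hence so is their trace distance.
Discarding the $\ket{r}$ register and applying $\Dec$ sends the first to $(\Dec \circ \calN \circ \Enc)(\ket{\phi}\bra{\phi})$ and the second to $\ket{\phi}\bra{\phi}$.
Channels do not increase trace distance, so the lemma follows.
\end{proof}

\section{Low-degree polynomials certify nondegeneracy}

This section proves the probabilistic part of Theorem~\ref{thm:main}.
Let $\bG = (\bg_{aj})$ be an $N \times K$ matrix of independent standard complex Gaussians, and let
\begin{equation*}
    \bX \coloneqq \frac{1}{\sqrt{N}} \sum_{i=1}^m E_i \bG \otimes \bra{i}
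\end{equation*}
be the Gaussian analogue of~\eqref{eq:Y}.
We will show that $\bX$ nearly preserves the norm of every vector of low-degree polynomials in $\bG$, deduce a moment bound, and finally pass from $\bG$ to a Haar random isometry.

\subsection{Polynomials in complex Gaussians}\label{sec:polys}

Let $\calP$ be the space of polynomials in the variables $\bg_\mu$ and $\bar{\bg}_\mu$, where $\mu$ ranges over $[N] \times [K]$.
For an integer $p \geq 1$, let $\calP_p$ be the subspace of polynomials with degree at most $p$ in the $\bg$'s and degree at most $p$ in the $\bar{\bg}$'s.
We write $\calP^n$ and $\calP_p^n$ for vectors of $n$ such polynomials.

Let $\partial_\mu$ and $\dbar_\mu$ be the formal partial derivatives with respect to $\bg_\mu$ and $\bar{\bg}_\mu$.
Integration by parts gives $\E[\partial_\mu f] = \E[\bar{\bg}_\mu f]$ for $f \in \calP$.
Applied to a product $\bar{f} h$, this says that $\ip{f}{\partial_\mu h} = \ip{\bg_\mu f - \dbar_\mu f}{h}$.
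Thus $\partial_\mu$ has an adjoint on $\calP$, and by conjugation so does $\dbar_\mu$:
\begin{equation}\label{eq:adjoint}
    \partial_\mu^\dagger = \bg_\mu - \dbar_\mu, \qquad \dbar_\mu^\dagger = \bar{\bg}_\mu - \partial_\mu.
\end{equation}
The product rule now gives $\partial_\mu \partial_\nu^\dagger = 1_{\mu = \nu} + \partial_\nu^\dagger \partial_\mu$, or equivalently
\begin{equation}\label{eq:ccr}
    \ip{\partial_\mu^\dagger f}{\partial_\nu^\dagger h} = 1_{\mu = \nu} \cdot \ip{f}{h} + \ip{\partial_\nu f}{\partial_\mu h} \qquad \text{for all } f, h \in \calP.
\end{equation}
The last term is controlled by the degree.

\begin{lemma}[Low degree implies small derivatives]\label{lem:derivative}
Every $f \in \calP_p$ satisfies $\sum_\mu \norm{\partial_\mu f}_2^2 \leq p \cdot \norm{f}_2^2$.
\end{lemma}

\begin{proof}
The left-hand side is the quadratic form of the Hermitian operator $\sum_\mu \partial_\mu^\dagger \partial_\mu = \sum_\mu (\bg_\mu \partial_\mu - \dbar_\mu \partial_\mu)$ on the finite-dimensional space $\calP_p$.
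This operator sends a monomial of degree $d$ in the $\bg$'s to $d$ times itself, plus terms of lower total degree.
It is therefore triangular in the monomial basis, and its eigenvalues lie in $\{0, \ldots, p\}$.
\end{proof}

\subsection{Splitting the Gaussian matrix}

Define operators $G_+, G_- : \calP^K \to \calP^N$ by
\begin{equation*}
    (G_+ u)_a = \sum_{j=1}^K \partial_{aj}^\dagger u_j \qquad \text{and} \qquad (G_- u)_a = \sum_{j=1}^K \dbar_{aj} u_j.
\end{equation*}
By~\eqref{eq:adjoint}, we have $\bG u = G_+ u + G_- u$.
The following lemma is the core of the proof.

\begin{lemma}[The two parts of $\bG$]\label{lem:split}
Let $N$ and $K$ be any positive integers.
For all $u, w \in \calP_p^K$ and every fixed $N \times N$ matrix $F$,
\begin{align}
    \big| \ip{G_+ u}{F G_+ w} - \tr(F) \cdot \ip{u}{w} \big| &\leq p \cdot \norm{F} \cdot \norm{u}_2 \norm{w}_2, \label{eq:plus} \\
    \norm{G_- u}_2 &\leq \sqrt{K + p} \cdot \norm{u}_2. \label{eq:minus}
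\end{align}
\end{lemma}

\begin{proof}
For $f \in \calP$, let $\nabla_j f = (\partial_{aj} f)_{a \in [N]}$ be its gradient in the $j$-th column of $\bG$.
By~\eqref{eq:ccr},
\begin{align*}
    \ip{G_+ u}{F G_+ w}
    &= \sum_{a,b,j,k} F_{ab} \cdot \ip{\partial_{aj}^\dagger u_j}{\partial_{bk}^\dagger w_k} \\
    &= \tr(F) \cdot \ip{u}{w} + \sum_{a,b,j,k} F_{ab} \cdot \ip{\partial_{bk} u_j}{\partial_{aj} w_k} \\
    &= \tr(F) \cdot \ip{u}{w} + \sum_{j,k} \ip{\nabla_k u_j}{F^{\mathsf{T}} \nabla_j w_k}.
\end{align*}
By Cauchy--Schwarz and Lemma~\ref{lem:derivative}, the last sum has absolute value at most
\begin{equation*}
    \norm{F} \cdot \Big( \sum_{j,k} \norm{\nabla_k u_j}_2^2 \Big)^{1/2} \Big( \sum_{j,k} \norm{\nabla_j w_k}_2^2 \Big)^{1/2} \leq p \cdot \norm{F} \cdot \norm{u}_2 \norm{w}_2.
\end{equation*}
This proves~\eqref{eq:plus}.

The adjoint of $G_-$ is given by $(G_-^\dagger v)_j = \sum_a \dbar_{aj}^\dagger v_a$.
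This is exactly the ``$+$'' operator of the $K \times N$ matrix $\bG^\dagger$, whose entries $\bar{\bg}_{aj}$ are again independent standard complex Gaussians and define the same space $\calP_p$.
So~\eqref{eq:plus}, applied to $\bG^\dagger$ with $F = I_K$, gives $\norm{G_-^\dagger v}_2^2 \leq (K+p) \norm{v}_2^2$ for all $v \in \calP_p^N$.
Differentiation does not raise degrees, so we may take $v = G_- u$.
Then
\begin{equation*}
    \norm{v}_2^2 = \ip{u}{G_-^\dagger v} \leq \sqrt{K+p} \cdot \norm{u}_2 \norm{v}_2,
\end{equation*}
which proves~\eqref{eq:minus}.
\end{proof}

We now bring in the errors.

\begin{lemma}[Moment bound]\label{lem:moment}
Let $p \geq 1$ be an integer, and suppose that
\begin{equation}\label{eq:eps}
    \sqrt{\frac{(K+p)m}{N}} + \frac{pm}{N} \leq \eps \leq 1.
\end{equation}
Then $\bH \coloneqq \bX^\dagger \bX - (1 + \eps^2) I$ satisfies $\E \tr(\bH^{2p}) \leq Km \cdot (2\eps)^{2p}$.
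\end{lemma}

\begin{proof}
Let $f = \sum_i f_i \otimes \ket{i}$ with $f_i \in \calP_p^K$ and $\norm{f}_2 = 1$, so that $\sum_i \norm{f_i}_2 \leq \sqrt{m}$.
Write $\bX f = X_+ f + X_- f$, where $X_\pm f = N^{-1/2} \sum_i E_i G_\pm f_i$.
The matrix $F = E_i^\dagger E_{i'}$ has norm $1$ and trace $N \cdot 1_{i = i'}$.
Summing~\eqref{eq:plus} over $i$ and $i'$, and summing~\eqref{eq:minus} over $i$, we get
\begin{align*}
    \big| \norm{X_+ f}_2^2 - 1 \big| &\leq \frac{p}{N} \Big( \sum_i \norm{f_i}_2 \Big)^2 \leq \frac{pm}{N}, \\
    \norm{X_- f}_2 &\leq \sqrt{\frac{K+p}{N}} \cdot \sum_i \norm{f_i}_2 \leq \sqrt{\frac{(K+p)m}{N}}.
\end{align*}
Since $|y - 1| \leq |y^2 - 1|$ for $y \geq 0$, the triangle inequality gives $1 - \eps \leq \norm{\bX f}_2 \leq 1 + \eps$.
After squaring, this reads $|\ip{f}{\bH f}| \leq 2\eps$.

Let $T$ be the operator on $\calP_p^{Km}$ which multiplies by $\bH$ and then projects orthogonally back onto $\calP_p^{Km}$.
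It is Hermitian and $\ip{f}{Tf} = \ip{f}{\bH f}$, so it has norm at most $2\eps$.
The entries of $\bH$ lie in $\calP_1$.
Hence, for a constant vector $e$, all of $\bH e, \ldots, \bH^p e$ already lie in $\calP_p^{Km}$, and so $\bH^p e = T^p e$.
Summing over the standard basis of $\C^{Km}$,
\begin{equation*}
    \E \tr(\bH^{2p}) = \sum_e \norm{\bH^p e}_2^2 = \sum_e \norm{T^p e}_2^2 \leq Km \cdot (2\eps)^{2p}. \qedhere
\end{equation*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Choosing the degree.}
Put
\begin{equation*}
    \alpha = \sqrt{Km/N}, \qquad \beta = \sqrt{tm/N}, \qquad \eps = \alpha + 4\beta, \qquad p = \lceil t\eps/\beta \rceil,
\end{equation*}
and let $\eta = \eps + 2\beta = \delta/3 < 1/3$. Note that $Km < N$.
Since $t\eps/\beta \geq 1$, we have $p \leq 2t\eps/\beta$, and so $pm/N = p\beta^2/t \leq 2\beta\eps \leq \beta$.
Also,
\begin{equation*}
    (K+p)m/N \leq \alpha^2 + 2\beta\eps = \alpha^2 + 2\alpha\beta + 8\beta^2 \leq (\alpha + 3\beta)^2.
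\end{equation*}
Thus~\eqref{eq:eps} holds.
By Lemma~\ref{lem:moment}, Markov's inequality, and the bound $1 + y \geq 2^y$ for $0 \leq y \leq 1$,
\begin{equation*}
    \Pr\big[ \norm{\bH} > 2\eps + 2\beta \big] \leq Km \cdot (1 + \beta/\eps)^{-2p} \leq Km \cdot 4^{-p\beta/\eps} \leq Km \cdot 4^{-t}.
\end{equation*}
Outside this event, the eigenvalues of $\bX^\dagger \bX$ lie in
\begin{equation*}
    \big[ (1-\eps)^2 - 2\beta, \; (1+\eps)^2 + 2\beta \big] \subseteq \big[ (1-\eta)^2, \; (1+\eta)^2 \big],
\end{equation*}
where the lower endpoint uses $(1-\eps)^2 - (1-\eta)^2 = 2\beta(2 - \eps - \eta) \geq 2\beta$.
So $\bX$ is an $\eta$-approximate isometry with probability at least $1 - Km \cdot 4^{-t}$.

\paragraph{From Gaussian to Haar.}
As in~\cite{MTW25}, we finish with the polar decomposition.
Almost surely $\bR = (\bG^\dagger \bG/N)^{1/2}$ is invertible, and then $\bV = \bG \bR^{-1}/\sqrt{N}$ is an isometry.
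For a fixed unitary $U$, replacing $\bG$ by the identically distributed matrix $U\bG$ replaces $\bV$ by $U\bV$.
The law of $\bV$ is therefore unitarily invariant, which means that $\bV$ is a Haar random code.

The matrix $\bY = \sum_i E_i \bV \otimes \bra{i}$ equals $\bX (\bR^{-1} \otimes I_m)$.
Suppose that $\bX$ is an $\eta$-approximate isometry.
Then so is $\bR$, because $\norm{\bR z} = \norm{\bX (z \otimes \ket{1})}$ for all $z \in \C^K$.
Hence the singular values of $\bY$ lie in
\begin{equation*}
    \left[ \frac{1-\eta}{1+\eta}, \; \frac{1+\eta}{1-\eta} \right] \subseteq [1 - 3\eta, \; 1 + 3\eta] = [1 - \delta, \; 1 + \delta],
\end{equation*}
where we used $\eta < 1/3$.
Thus $\bV$ is a $\delta$-approximate nondegenerate code, and by Lemma~\ref{lem:decode} it corrects $\Span\{E_1, \ldots, E_m\}$ with disturbance $\delta$. \qed

\end{document}
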